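# From probabilistic to uniform error margins in approximation-ready linear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit model predictive control (MPC) with uniform guarantees is designed against an adversary who may perturb every control action by up to $\varepsilon$. We ask how much margin is lost by treating this error as an adversary rather than as noise, and give a sharp answer for linear time-invariant plants with compact convex constraints and no other disturbance. Suppose that, under independent Gaussian input errors of standard deviation $\sigma$ per channel, the constraints can be kept for $N$ steps with probability at least $p^N$ for arbitrarily large $N$. Then, from a suitable set of states, some feedback keeps them forever against all errors of Euclidean norm at most $\kappa(p)\sigma$. The function $\kappa$ is explicit, with $\kappa(0.9)\approx0.54$. It does not depend on the numbers of states, inputs or constraints, and it is optimal for every $p\in(0,1)$ and every number of inputs. We also treat dependent errors with bounded conditional marginal densities, and constraints that hold only on average. For an ellipsoidal constraint and $m$ inputs, one Riccati equation determines the largest margin up to a factor $6\sqrt m$.

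*Keywords:* model predictive control, robust control, chance constraints, uniform approximation.

## 1. Introduction

Explicit MPC replaces online optimization by a stored feedback, which is usually an approximation. The QuIFS algorithm of Ganguly and Chatterjee [GC23] makes this safe in two stages. The designer fixes a margin $\varepsilon$ and poses an *approximation-ready* minmax problem, in which an adversary adds an error of size $\varepsilon$ to every control action. The resulting feedback is then approximated uniformly within $\varepsilon$. For a given Lipschitz constant the table grows like $\varepsilon^{-d}$ in $d$ state dimensions, so a large margin is valuable.

In [GC23] the problem is assumed to be feasible for the chosen margin, and uniform guarantees are preferred to probabilistic ones because they ensure recursive feasibility. We ask what this preference costs.

> *Can a constrained plant tolerate large random errors in its control actions, but only very small adversarial ones?*

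One might expect so, since random errors accumulate in quadrature and adversarial errors accumulate linearly. For general disturbances the gap is indeed unbounded (Example 6.3). An approximation error, however, enters exactly where the control does. For linear plants with convex constraints, this forces a universal relation between the two margins.

### Background

Robustification against input errors also underlies the approximate MPC schemes of [HKTA18, TFZ+23, GGC25, APF26]. Whether a given margin is feasible is a question of robust controlled invariance [Ber72], or of peak-to-peak control [DP87, Sha96]. The usual certificates rest on invariant ellipsoids [ANP96] or on the peak gain of a linear loop. The comparison of that gain with the $H_\infty$ norm loses a factor proportional to the state dimension [BD87], and the $H_2$ norm does not bound it at all.

On the stochastic side, maximal safety probabilities satisfy a dynamic programming recursion [APLS08], and robust invariant ellipsoids yield probabilistic ones [HCWZ18]. The closest converse we know is in [GJX21], where robust invariant sets are related to a positive probability of remaining safe *forever*. That probability is zero for Gaussian errors and compact constraints. We allow it to decay exponentially and read a deterministic margin off the rate of decay.

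Our method borrows from vector balancing. Induction by discarding the short fibres of a convex body goes back to [BS97, Ban98]. The proofs of the Komlós conjecture in [GFL26, KL26] record the room available in a fibre as an extra random coordinate. We adapt this device to balls in $\mathbb R^m$ and to adapted processes. We then average over time, much as one does to prove that steady states are optimal in convex economic MPC [AAR12].

### Our contributions

The plant is linear and time-invariant. In (A)–(C) the constraints are compact and convex, and the input error is the only uncertainty.

**(A)** The uniform margin bounds the survival rate of *every* policy under random errors, through an explicit Chernoff function. The errors may be biased and dependent. Conditionally on the past, they must be Gaussian with covariance bounded below, or have bounded one-dimensional marginal densities. The bound is optimal in both models, for every number of inputs (Theorem 4.4).

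**(B)** A uniform margin also follows when the constraints hold only in a time-averaged moment sense (Theorem 4.4). For symmetric constraints, a stationary chance constraint under a stabilizing linear feedback suffices (Corollary 5.1).

**(C)** For a stabilizable plant with an ellipsoidal constraint, the margin lies between $1/(6\sqrt{\operatorname{tr}H})$ and $1/\sqrt{\|H\|}$, where $H$ is the input Hessian of the associated linear-quadratic problem. Both ends are attained up to constants (Corollary 5.2).

**(D)** For a stabilizable plant, every smaller margin is achieved by a Lipschitz feedback on a polytope. Exogenous disturbances can be accommodated by reserving a share of the constraints for them (Corollary 4.6).

**(E)** For convex costs of polynomial growth in the state and the applied action, and no hard constraints, an adversarial error of norm $\varepsilon$ costs no more than Gaussian noise of standard deviation $\sqrt{\pi/2}\,\varepsilon$ per channel (Proposition 4.7).

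### Organization

Section 2 defines the two kinds of guarantee, and §3 collects the probabilistic tools. The main results are in §4. Section 5 derives certificates from linear feedbacks, and §6 contains the extremal examples.

### Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(u,r)$ for the closed Euclidean ball, and $\|H\|$ for the spectral norm. Sums of sets are Minkowski sums. The inradius $\operatorname{inr}C$ of a nonempty compact convex set is the radius of a largest ball in $C$. The variable $G$ is standard normal, with distribution function $\Phi$.

## 2. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Ba_t,\qquad a_t=u_t+v_t,\qquad t=0,1,\dots,\tag{1}$$
with the following data.

- **(1-a)** The state is $x_t\in\mathbb R^d$. The commanded action $u_t$, the error $v_t$ and the applied action $a_t$ lie in $\mathbb R^m$.
- **(1-b)** The constraint is $(x_t,a_t)\in Z$, where $Z\subset\mathbb R^{d+m}$ is compact and convex and has the origin in its interior.

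Separate state and input constraints correspond to $Z=\mathbb M\times\mathbb U$. We do not assume that $Z$ is symmetric. Its gauge is $\|z\|_Z=\inf\{\rho>0:z\in\rho Z\}$.

### 2.1. The uniform margin

For $X,X'\subset\mathbb R^d$ and $\varepsilon,\rho\ge0$, write $X\xrightarrow{\varepsilon,\rho}X'$ if every $x\in X$ admits a command $u$ such that
$$(x,u+v)\in\rho Z\quad\text{and}\quad Ax+B(u+v)\in X'\qquad\text{for all }|v|\le\varepsilon.\tag{2}$$

**Definition 2.1.** A margin $\varepsilon\ge0$ is *admissible* if $\Omega\xrightarrow{\varepsilon,1}\Omega$ for some nonempty compact set $\Omega$. The *uniform margin* $\varepsilon^*$ is the supremum of the admissible margins.

Averaging commands shows that $\Omega$ can be replaced by its convex hull. The supremum is finite, and Lemma 4.2 shows that it is attained.

**Remark 2.2.** Admissibility is the invariance property needed of a terminal set. With terminal set $\Omega$, the approximation-ready problem for (1) is feasible on $\Omega$ for every horizon, and is recursively feasible. If $\varepsilon>\varepsilon^*$, then by Lemma 4.3 it is infeasible at every state for all sufficiently long horizons, whatever the terminal set.

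### 2.2. Random errors

A *random run* of (1) consists of a deterministic $x_0$, a filtration $(\mathcal F_t)$, commands $u_t$ that are $\mathcal F_t$-measurable, and errors $v_t$ that are $\mathcal F_{t+1}$-measurable. The policy may thus be nonlinear, randomized and history-dependent. We fix one of two models for the conditional law of $v_t$ given $\mathcal F_t$, and attach to it a random radius $R$.

- **(G)** The conditional law is Gaussian, with arbitrary mean and with covariance at least $\sigma^2I$. Here $R=\sigma|G|$, and we put $L=1/(\sigma\sqrt{2\pi})$.
- **(D)** Under the conditional law, $\langle\theta,v_t\rangle$ has a density bounded by $L$ for every unit vector $\theta$. Here $R$ is uniform on $[0,1/(2L)]$.

A run *survives $N$ steps* if $(x_t,a_t)\in Z$ for $0\le t<N$. Let $s_N$ be the supremum of the probability of this event over all runs of the chosen model.

## 3. Review of probabilistic tools

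For $s\ge0$ define
$$\Lambda(s)=\inf_{\lambda\ge0}e^{\lambda s}\,\mathsf Ee^{-\lambda R}.\tag{3}$$
If $R_0,R_1,\dots$ are independent copies of $R$, then
$$\mathsf P\Big(\sum_{t<n}R_t\le ns\Big)\le\Lambda(s)^n,\qquad \lim_{n\to\infty}\mathsf P\Big(\sum_{t<n}R_t\le ns\Big)^{1/n}=\Lambda(s).\tag{4}$$
These are Chernoff's bound and Cramér's theorem [DZ98, §2.2].

In both models $R$ has density at most $2L$, so $\mathsf Ee^{-\lambda R}\le2L/\lambda$. Taking $\lambda=1/s$ gives
$$\Lambda(s)\le2eLs.\tag{5}$$
The function $\Lambda$ is nondecreasing, and is positive and log-concave on $(0,\infty)$. Differentiation at $\lambda=0$ and Jensen's inequality show that $\Lambda(s)<1$ exactly when $s<\mathsf ER$. Hence $\Lambda$ is continuous on $[0,\infty)$ and maps $[0,\mathsf ER]$ bijectively onto $[0,1]$.

In model (G) we write the inverse as $p\mapsto\kappa(p)\sigma$. Thus $\kappa(p)\in[0,\sqrt{2/\pi}]$ is determined by
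$$p=\inf_{\lambda\ge0}\,2\Phi(-\lambda)\exp\big(\lambda^2/2+\lambda\kappa(p)\big).\tag{6}$$
Numerically, $\kappa(0.5)\approx0.24$, $\kappa(0.9)\approx0.54$ and $\kappa(0.99)\approx0.71$.

Two classical facts are needed only for the corollaries. Let $C,C'$ be closed convex sets, symmetric about the origin, and let $\gamma$ be a centred Gaussian measure. By Anderson's inequality [And55], $\gamma(C)$ does not increase when $C$ is translated or the covariance is increased. By the Gaussian correlation inequality [Roy14], $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$.

The next lemma explains the choice of $R$. We do not claim it as new; recentring a convex body at its Gaussian barycentre is used, for instance, in [DGLN19].

**Lemma 3.1.** *Let $v$ have a law as in* (G) *or* (D). *For every nonempty compact convex $C\subset\mathbb R^m$ and every $u\in\mathbb R^m$,*
$$\mathsf P(u+v\in C)\le\mathsf P(R\le\operatorname{inr}C).$$

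*Proof.* The inradius is translation invariant, so we may take $u=0$. For a unit vector $\theta$, let $h(\theta)=\max_{y\in C}\langle\theta,y\rangle$.

In model (D), suppose that $p=\mathsf P(v\in C)>0$, and put $c=\mathsf E[v\mid v\in C]$. Given $v\in C$, the variable $h(\theta)-\langle\theta,v\rangle$ is nonnegative and has density at most $L/p$. Its mean $h(\theta)-\langle\theta,c\rangle$ is therefore at least $p/(2L)$. This holds for every $\theta$, so $\mathbb B(c,p/(2L))\subset C$. Hence $p\le\min\{1,2L\operatorname{inr}C\}$, as required.

In model (G), $v$ is distributed as an $\mathcal N(0,\sigma^2I)$ vector plus an independent vector. By conditioning and scaling, it suffices to treat the standard Gaussian measure $\gamma$. We may assume that $C$ has positive volume, and we replace it by a translate of maximal measure. Differentiating with respect to the translation gives $\int_Cy\,d\gamma(y)=0$. In particular, $h(\theta)>0$ for all $\theta$.

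Choose $\theta$ minimizing $h=h(\theta)$. Then $\mathbb B(0,h)\subset C$, so $h\le\operatorname{inr}C$. Moreover,
$$\gamma(C)=\int_C\Big(1+\frac{\langle\theta,y\rangle}h\Big)d\gamma\le\int_{|\langle\theta,y\rangle|\le h}\Big(1+\frac{\langle\theta,y\rangle}h\Big)d\gamma=\mathsf P(|G|\le h).$$
The inequality holds because $\langle\theta,y\rangle\le h$ on $C$, and the integrand is nonnegative exactly where $\langle\theta,y\rangle\ge-h$. ∎

## 4. Main result: construction and theory

### 4.1. From a random run to an invariant set

The construction has three parts. We let the margin vary with time, compare random errors with random margins, and then average over time.

#### 4.1.1. Margin profiles

Fix $N\ge3$. A *budget* is a vector $\rho\in[0,\infty)^N$ with
$$\rho_0,\rho_{N-1}\le\sqrt N,\qquad\sum_{t=1}^{N-2}\rho_t\le N.$$
The main case is $\rho_t\equiv1$. Other budgets are needed only for constraints that hold on average.

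Given $x_0$ and a budget, let $K=K(x_0,\rho)$ be the set of sequences $(a_0,\dots,a_{N-1})$ such that $(x_t,a_t)\in\rho_tZ$ for all $t<N$. It is compact and convex. For a *profile* $r\in[0,\infty)^N$, set $K_N(r)=K$ and
$$K_t(r)=\big\{y\in(\mathbb R^m)^t:\ \{y\}\times\mathbb B(u,r_t)\subset K_{t+1}(r)\text{ for some }u\big\}.\tag{7}$$
Here $(\mathbb R^m)^0$ consists of the empty history.

By backward induction, $K_t(r)$ is compact and convex and depends only on $r_t,\dots,r_{N-1}$. Each of its elements extends to an element of $K$. Since the centres $u$ range over a bounded set, the same induction shows that $\{(y,r):y\in K_t(r)\}$ is closed.

Call $r$ *sustainable* if $K_0(r)\ne\emptyset$. This means that the controller can stay in $K$ against all errors with $|v_t|\le r_t$. Let $\varepsilon_N$ be the supremum of $\frac1N\sum_tr_t$ over all initial states, budgets and sustainable profiles. The sequence $(\varepsilon_N)$ is bounded, because $r_t\le\rho_t\operatorname{diam}Z$.

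#### 4.1.2. Comparison with random margins

**Lemma 4.1.** *Let $\mathbf R=(R_0,\dots,R_{N-1})$ consist of independent copies of $R$. For every random run and every budget,*
$$\mathsf P\big((a_0,\dots,a_{N-1})\in K\big)\le\mathsf P(\mathbf R\text{ is sustainable})\le\Lambda(\varepsilon_N)^N.$$

*Proof.* Take $\mathbf R$ independent of the whole run and its filtration, and let
$$E_t=\{(a_0,\dots,a_{t-1})\in K_t(\mathbf R)\}.$$
Condition on $\mathcal F_t$ and on $R_{t+1},\dots,R_{N-1}$. This fixes the compact convex fibre
$$C=\{a\in\mathbb R^m:(a_0,\dots,a_{t-1},a)\in K_{t+1}(\mathbf R)\}.$$
The conditional law of $v_t$ still satisfies (G) or (D), and $R_t$ still has the law of $R$.

If $C$ is empty, neither $E_t$ nor $E_{t+1}$ occurs. Otherwise $E_{t+1}$ is the event $u_t+v_t\in C$, while by (7) $E_t$ is the event $R_t\le\operatorname{inr}C$. Lemma 3.1 therefore gives $\mathsf P(E_{t+1})\le\mathsf P(E_t)$. Hence $\mathsf P(E_N)\le\mathsf P(E_0)$, which is the first inequality.

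A sustainable profile has sum at most $N\varepsilon_N$, so the second inequality follows from (4). ∎

#### 4.1.3. Averaging over time

**Lemma 4.2.** *Suppose that $S_j\xrightarrow{\eta_j,\tau_j}S_j'$ for nonempty compact sets $S_j,S_j'$ whose Hausdorff distance tends to zero. If $\eta_j\to\varepsilon$ and $\tau_j\to1$, then $\varepsilon$ is admissible.*

*Proof.* The set $S_j$ lies in the state projection of $\tau_jZ$, so these sets are uniformly bounded. Along a subsequence, $S_j$ and $S_j'$ converge in the Hausdorff metric to the same nonempty compact set $\Omega$.

Given $x\in\Omega$, choose $x_j\in S_j$ tending to $x$, with commands $u_j$ as in (2). The commands are bounded, so a subsequence converges to some $u$. Every $v$ with $|v|\le\varepsilon$ is a limit of vectors $v_j$ with $|v_j|\le\eta_j$. Passing to the limit in (2) gives $(x,u+v)\in Z$ and $Ax+B(u+v)\in\Omega$. ∎

**Lemma 4.3.** $\limsup_{N\to\infty}\varepsilon_N\le\varepsilon^*$.

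*Proof.* Let $r$ be sustainable for some $x_0$ and some budget $\rho$, and put $\bar r=\frac1N\sum_tr_t$. For $0\le t\le N$, let $X_t$ be the set of states reached at time $t$ by the histories in $K_t(r)$. These sets are nonempty and compact, and (7) gives $X_t\xrightarrow{r_t,\rho_t}X_{t+1}$.

Such relations can be added. Indeed, the dynamics are linear, an error of norm at most $\sum_tr_t$ splits into errors of norms at most $r_t$, and $\sum_t\rho_tZ=(\sum_t\rho_t)Z$ by convexity. Put
$$S=\frac1N\sum_{t=0}^{N-1}X_t,\qquad S'=\frac1N\sum_{t=1}^NX_t.$$
Since $0\in Z$ and $\sum_t\rho_t\le N+2\sqrt N$, we obtain
$$S\xrightarrow{\ \bar r,\ 1+2/\sqrt N\ }S'.$$

The two sums differ only in the summands $X_0$ and $X_N$. The first lies in the state projection of $\rho_0Z$, and the second lies in $\rho_{N-1}[A\ \ B]Z$. Hence the Hausdorff distance between $S$ and $S'$ is $O(N^{-1/2})$, with a constant depending only on $A,B,Z$.

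Now choose $N\to\infty$ and profiles with $\bar r\to\limsup\varepsilon_N$, and apply Lemma 4.2. ∎

### 4.2. Uniform guarantees from probabilistic ones

**Theorem 4.4.** *Consider* (1) *with the data* (1-a)–(1-b), *and fix one of the models* (G) *and* (D).

**(a)** *The survival probabilities satisfy*
$$\limsup_{N\to\infty}s_N^{1/N}\le\Lambda(\varepsilon^*).$$
*In particular, if $p\in(0,1)$ and $s_N\ge p^N$ for arbitrarily large $N$, then $\varepsilon^*\ge\kappa(p)\sigma$ in model* (G), *and $\varepsilon^*\ge p/(2eL)$ in either model.*

**(b)** *Let $k\ge1$. If some random run satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathsf E\|(x_t,a_t)\|_Z^k\le\beta<1,$$
*then $\Lambda(\varepsilon^*)\ge1-\beta$.*

**(c)** *The function $\Lambda$ in* (a) *is optimal. For every $m\ge1$, $\varepsilon>0$ and $0<p<\Lambda(\varepsilon)$, there is a controllable plant with $m$ inputs and symmetric polytopic constraints $\mathbb M\times\mathbb U$ for which $\varepsilon^*=\varepsilon$, yet a run with i.i.d. errors survives $N$ steps with probability at least $p^N$ for all large $N$. In model* (G) *the errors can be taken to be $\mathcal N(0,\sigma^2I)$.*

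*Proof.* (a) Lemma 4.1 with $\rho_t\equiv1$ gives $s_N\le\Lambda(\varepsilon_N)^N$. Since $\Lambda$ is continuous and nondecreasing, Lemma 4.3 proves the first claim. The other two follow from (6) and (5).

(b) Put $y_t=\|(x_t,a_t)\|_Z^k$ and fix $\beta'\in(\beta,1)$. The hypothesis implies that $\mathsf Ey_0<\infty$, and that $\mathsf Ey_{N-1}\le1$ for infinitely many $N$. We consider only these $N$. By Markov's inequality, the events
$$D_N=\Big\{y_0\le N^{k/2},\ \ y_{N-1}\le N^{k/2},\ \ \sum_{t<N}y_t\le\beta'N\Big\}$$
satisfy $\liminf\mathsf P(D_N)\ge1-\beta/\beta'>0$.

Draw $(\xi_1,\dots,\xi_{N-2})$ independently of the run and uniformly from the simplex $\{\xi\ge0:\sum_t\xi_t\le N\}$. The part of this simplex where $\xi_t\ge y_t$ for all $1\le t\le N-2$ is a translate of a smaller copy of it. On $D_N$, its relative volume is
$$\Big(1-\frac1N\sum_{t=1}^{N-2}y_t\Big)^{N-2}\ge(1-\beta')^N.$$
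By Fubini's theorem, there is a deterministic $\xi$ in the simplex such that $D_N$ and all these inequalities hold together with probability at least $\mathsf P(D_N)(1-\beta')^N$.

Set $\rho_0=\rho_{N-1}=\sqrt N$, and $\rho_t=\xi_t^{1/k}$ otherwise. By Hölder's inequality this is a budget. On the event just described, $(x_t,a_t)\in\rho_tZ$ for all $t<N$. Lemma 4.1 gives
$$\mathsf P(D_N)(1-\beta')^N\le\Lambda(\varepsilon_N)^N.$$
Take $N$th roots, apply Lemma 4.3, and let $\beta'\downarrow\beta$.

(c) This is proved in Example 6.1. ∎

We can now answer the question in §1. For $p\in(0,1)$, let $\sigma_p$ be the supremum of those $\sigma$ for which, under i.i.d. $\mathcal N(0,\sigma^2I)$ errors, survival probability at least $p^N$ is achievable for arbitrarily large $N$. Put $\sigma_p=0$ if there is no such $\sigma$. Let $\chi_m(p)$ be the $p$-quantile of the norm of a standard Gaussian vector in $\mathbb R^m$.

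**Corollary 4.5.** *For every system* (1) *with the data* (1-a)–(1-b),
$$\kappa(p)\,\sigma_p\le\varepsilon^*\le\chi_m(p)\,\sigma_p.$$
*Neither constant can be improved, for any $m$ and any $p\in(0,1)$.*

*Proof.* The first inequality is Theorem 4.4(a). For its optimality, take $\sigma=1$ and any $\varepsilon>\kappa(p)$ in part (c). The resulting plant has $\varepsilon^*=\varepsilon$ and $\sigma_p\ge1$.

For the second inequality, assume that $\varepsilon^*>0$. Start in an invariant set for this margin and, while in it, apply the command of least norm satisfying (2), which is a Borel selection. The run survives as long as $|v_t|\le\varepsilon^*$. For $\sigma=\varepsilon^*/\chi_m(p)$, this holds for $N$ steps with probability $p^N$.

Finally, let $A=0$ and $B=I$, and let $Z$ be a product of two unit balls. Then $\varepsilon^*=1$, and Anderson's inequality gives $\sigma_p=1/\chi_m(p)$. ∎

### 4.3. Consequences for synthesis

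The next statement restores the exogenous disturbance of [GC23]. It also supplies a Lipschitz feedback, which is what quasi-interpolation requires.

**Corollary 4.6.** *Let $(A,B)$ be stabilizable, let $\mathbb W\subset\mathbb R^d$ be nonempty and compact, and let $\alpha\in(0,1]$. Suppose that every point $x$ of a nonempty compact set $\Omega_0$ admits a command $u$ with*
$$(x,u)\in(1-\alpha)Z,\qquad Ax+Bu+\mathbb W\subset\Omega_0.$$
*Then for every $0\le\varepsilon<\alpha\varepsilon^*$ there are a nonempty polytope $\Pi$ and a continuous piecewise affine map $\mu:\Pi\to\mathbb R^m$ such that*
$$(x,\mu(x)+v)\in Z,\qquad Ax+B(\mu(x)+v)+w\in\Pi$$
*for all $x\in\Pi$, $|v|\le\varepsilon$ and $w\in\mathbb W$.*

Thus $\Pi$ is an invariant terminal set, and every uniform $\varepsilon$-approximation of $\mu$ is safe on $\Pi$. If $\mathbb W=\{0\}$, one may take $\alpha=1$ and $\Omega_0=\{0\}$.

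*Proof.* We may assume that $\Omega_0$ is convex. Put $\alpha'=\varepsilon/\varepsilon^*<\alpha$, and let $\Omega_1$ be a compact convex invariant set for the margin $\varepsilon^*$. A stabilizing linear feedback has a small invariant ellipsoid $\Omega_2$ whose state-action pairs lie in $(\alpha-\alpha')Z$. It can be chosen to remain invariant under additive disturbances of some norm $\delta>0$.

Let $\Omega=\Omega_0+\alpha'\Omega_1+\Omega_2$. At each $x\in\Omega$, the sum of the three commands respects $Z$ for all $|v|\le\varepsilon$. Moreover, every resulting successor $x^+$ satisfies $\mathbb B(x^+,\delta)\subset\Omega$.

Choose a polytope $\Pi\subset\Omega$ with $\Omega\subset\Pi+\mathbb B(0,\delta)$. Comparing support functions gives $x^+\in\Pi$. As in [GuC86], triangulate $\Pi$ and interpolate the commands at its vertices. Convexity preserves both required inclusions. ∎

There is a similar comparison for performance. Let $c(x,a)$ and $c_F(x)$ be nonnegative convex functions of at most polynomial growth, and let $\mathbb W$ be nonempty and compact. Put
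$$(Tf)(x,a)=c(x,a)+\max_{w\in\mathbb W}f(Ax+Ba+w).$$
Without hard constraints, define the minmax and the stochastic value functions by $V_0=J_0=c_F$ and
$$V_{n+1}(x)=\inf_u\max_{|v|\le\varepsilon}(TV_n)(x,u+v),\qquad J_{n+1}(x)=\inf_u\mathsf E\,(TJ_n)(x,u+\zeta),$$
where $\zeta\sim\mathcal N(0,\sigma^2I)$.

**Proposition 4.7.** *If $\varepsilon\le\sqrt{2/\pi}\,\sigma$, then $V_n\le J_n$ for every $n$. The constant is optimal for every $m$.*

*Proof.* By induction, all these functions are nonnegative, convex and of at most polynomial growth. Fix $x$, put $f=(TV_n)(x,\cdot)$, and define
$$\psi(r)=\inf_u\max_{|v|\le1}f(u+rv),\qquad r\ge0.$$
The function $\psi$ is convex and nondecreasing.

If the convex set $\{f\le\ell\}$ contains a ball of radius $r$, then $\psi(r)\le\ell$. Apply Lemma 3.1 to the intersections of this set with larger and larger balls. For all $u$ and $\ell$, we get
$$\mathsf P(f(u+\zeta)\le\ell)\le\mathsf P(\psi(R)\le\ell).$$
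Consequently,
$$\mathsf Ef(u+\zeta)\ge\mathsf E\psi(R)\ge\psi(\mathsf ER)\ge\psi(\varepsilon)=V_{n+1}(x).$$
Since $T$ is monotone, $V_n\le J_n$ implies $V_{n+1}\le J_{n+1}$.

For optimality, take $c_F=0$ and let $c$ be the absolute value of the first component of $a$. Then $V_1=\varepsilon$ and $J_1=\sqrt{2/\pi}\,\sigma$. ∎

### 4.4. Discussion

**Remark 4.8 (What is certified).** Theorem 4.4 is consistent with the observation in [GC23] that a probabilistic guarantee does not make a given controller recursively feasible. The robust feedback, and its initial states, generally differ from those of the random run. The run certifies that the approximation-ready problem is feasible. Its errors must contain fresh randomness at each step, so statistical validation of a fixed deterministic approximator is not an instance of (G) or (D).

**Remark 4.9 (Nonlinear plants).** The averaging step uses linearity and convexity, and for nonlinear plants we obtain only a local statement. Let $x^+=f(x,a)$ be $C^1$, with $f(0,0)=0$ and stabilizable linearization $(A,B)$. Let $\varepsilon$ be smaller than the uniform margin of the linearization. Corollary 4.6 applies with $\alpha$ close to $1$ and $\mathbb W$ a small ball. The linearization error on $rZ$ is $o(r)$, so it lies in $r\mathbb W$ for small $r$. Hence $r\Pi$ is invariant for the nonlinear plant, with constraints $rZ$ and margin $r\varepsilon$.

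## 5. Certificates from linear feedback

The hypotheses of Theorem 4.4 can be verified with a linear feedback, even though the robust feedback it yields need not be linear.

**Corollary 5.1.** *Let $Z=-Z$, and let $A+BF$ be Schur stable. Suppose that, under $u_t=Fx_t$ and i.i.d. $\mathcal N(0,\sigma^2I)$ errors, the stationary law of $(x_t,a_t)$ gives $Z$ probability at least $p\in(0,1)$. Then $\varepsilon^*\ge\kappa(p)\sigma$.*

*Proof.* Start at $x_0=0$. The covariance of $(x_t,a_t)$ is at most the stationary one, so $\mathsf P((x_t,a_t)\in Z)\ge p$ by Anderson's inequality. Each of these events is a closed symmetric convex set in the Gaussian vector $(v_0,\dots,v_{N-1})$. The correlation inequality gives survival probability at least $p^N$, and Theorem 4.4(a) applies. ∎

Now let $(A,B)$ be stabilizable, let $Q_x,Q_u$ be positive definite, and let
$$Z=\{(x,a):x^\top Q_xx+a^\top Q_ua\le1\}.$$
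Let $P$ be the stabilizing solution of the Riccati equation
$$P=Q_x+A^\top PA-A^\top PBH^{-1}B^\top PA,\qquad H=Q_u+B^\top PB.$$

**Corollary 5.2.** *In this setting, and in every state dimension,*
$$\frac1{6\sqrt{\operatorname{tr}H}}\le\varepsilon^*\le\frac1{\sqrt{\|H\|}}.$$
*The two sides differ by a factor at most $6\sqrt m$. For every $m$, the upper bound is attained, and the constant $6$ cannot be replaced by a number less than $1$.*

*Proof.* Put $F=-H^{-1}B^\top PA$. Completing the square gives, along every trajectory,
$$\|(x_t,a_t)\|_Z^2+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t=(a_t-Fx_t)^\top H(a_t-Fx_t).\tag{8}$$

For the lower bound, run $u_t=Fx_t$ from $x_0=0$ with i.i.d. $\mathcal N(0,\sigma^2I)$ errors, where $\sigma^2=1/(3\operatorname{tr}H)$. Summing the expectations in (8) verifies the hypothesis of Theorem 4.4(b) with $k=2$ and $\beta=1/3$. By (5),
$$\varepsilon^*\ge\frac23\cdot\frac{\sigma\sqrt{2\pi}}{2e}=\frac{\sqrt{2\pi}}{3\sqrt3\,e}\cdot\frac1{\sqrt{\operatorname{tr}H}}>\frac1{6\sqrt{\operatorname{tr}H}}.$$

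For the upper bound, start in an invariant set $\Omega$ for the margin $\varepsilon^*$, and use commands satisfying (2). Let $\theta$ be a unit eigenvector for the largest eigenvalue of $H$. Choose $v_t=\pm\varepsilon^*\theta$, with the sign for which $(u_t-Fx_t)^\top Hv_t\ge0$. The right side of (8) is then at least $(\varepsilon^*)^2\|H\|$. Summing gives
$$N(\varepsilon^*)^2\|H\|\le N+\max_{x\in\Omega}x^\top Px.$$
Let $N\to\infty$. The claims of sharpness are proved in Example 6.2. ∎

## 6. Extremal examples

**Example 6.1 (A moving fuel budget).** We prove Theorem 4.4(c). First we choose i.i.d. errors whose first component $v_t^{(1)}$ has absolute value distributed as $R$. In model (G), take $\mathcal N(0,\sigma^2I)$.

In model (D), take $(U,Y)/(2L)$. Here $U$ is uniform on $[-1,1]$, and $Y$ is an independent standard isotropic Cauchy vector in $\mathbb R^{m-1}$, omitted if $m=1$. A unit projection of $(U,Y)$ has the law of $U\sin\omega+Y_1\cos\omega$, with $Y_1$ standard Cauchy and $\omega\in[0,\pi/2]$. For $\omega>0$ its density is at most
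$$\frac{\mathsf P(|Y_1|\le\tan\omega)}{2\sin\omega}=\frac\omega{\pi\sin\omega}\le\frac12,$$
and for $\omega=0$ it is at most $1/\pi$. Thus (D) holds.

Let $0<p<\Lambda(\varepsilon)$. Choose an integer $j\ge1$ such that $\varepsilon'=\varepsilon j/(j+1)$ satisfies $\Lambda(\varepsilon')>p$. By (4), we can choose first $n$ and then $b\ge\varepsilon$ so large that
$$q:=\mathsf P\Big(\sum_{t<n}|v_t^{(1)}|\le n\varepsilon',\ \ \max_{t<n}\|v_t\|_\infty\le b\Big)>p^n.\tag{9}$$
Put $\ell=jn$. Consider the controllable shift register $x_t=(a_{t-1},\dots,a_{t-\ell})$, with constraints
$$\mathbb U=[-b,b]^m,\qquad\mathbb M=\Big\{(y_1,\dots,y_\ell)\in\mathbb U^\ell:\sum_{i=1}^\ell|y_i^{(1)}|\le\ell\varepsilon\Big\}.$$

The command $u=0$ makes $\mathbb B(0,\varepsilon)^\ell$ invariant with margin $\varepsilon$. Given a larger margin, the adversary can force $|a_t^{(1)}|>\varepsilon$ at every step, and the state is outside $\mathbb M$ after $\ell$ steps. Hence $\varepsilon^*=\varepsilon$.

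Now use $u=0$ and $x_0=0$ with the random errors, and divide time into blocks of length $n$. A window of length $\ell$ meets at most $j+1$ blocks. If every block satisfies the conditions in (9), then every window uses at most $(j+1)n\varepsilon'=\ell\varepsilon$ units of fuel. The survival probability is therefore at least $q^{\lceil N/n\rceil}$, which exceeds $p^N$ for all large $N$.

**Example 6.2 (Equal and staggered delays).** Let $A=0$, $B=I$ and $Q_x=Q_u=I/2$. Then $H=I$, and $u=0$ makes the unit ball invariant with margin $1$. The upper bound of Corollary 5.2 is attained.

Next, feed input channel $j$ into its own shift register with $j$ cells, for $j=1,\dots,m$. Let $Q_u=\eta I$, and let $Q_x$ be $\eta I$ plus the orthogonal projection onto the $m$ last cells. The optimal linear-quadratic feedback is zero, and
$$H=\operatorname{diag}\big(1+(j+1)\eta\big)_{j=1}^m.$$
At time $m-j$, let the adversary spend its whole margin $\varepsilon$ on channel $j$, with the sign of the command in that channel. At time $m$, all $m$ last cells have absolute value at least $\varepsilon$. Thus $\varepsilon^*\le1/\sqrt m$, while $H\to I$ and $\operatorname{tr}H\to m$ as $\eta\downarrow0$.

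The two plants have arbitrarily close matrices $H$, and their margins differ by a factor at least $\sqrt m$. The order $\sqrt m$ in Corollary 5.2 is therefore necessary.

**Example 6.3 (An error that bypasses the actuator).** Suppose that one state obeys
$$y_{t+1}=(1-\eta^2)y_t+\eta v_t,\qquad|y_t|\le1,\qquad0<\eta\le1,$$
and that no command acts on it. The largest tolerable adversarial amplitude is $\eta$.

Under i.i.d. standard Gaussian errors, the next state is feasible whenever $v_t$ has the sign opposite to $y_t$ and $|v_t|\le1$. This has probability greater than $1/3$. The survival rate thus stays above $1/3$ while the uniform margin tends to zero with $\eta$. Theorem 4.4 depends on the error entering through the input.

## 7. Concluding remarks

For linear plants with compact convex constraints, tolerance of random input errors implies tolerance of adversarial ones. The optimal conversion is given by a one-dimensional Chernoff function, whatever the numbers of states, inputs and constraints. A feasible margin for the approximation-ready problem can therefore be certified by a chance-constrained or linear-quadratic design, before any minmax problem is solved.

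The proof establishes that the invariant set exists, but gives no efficient construction in high dimension. We have also not determined the best constant in Corollary 5.2, or obtained a global result for nonlinear plants.
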